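# EXACT LOWER BOUNDS FOR ESTIMATORS OF THE DISTRIBUTION OF A SAMPLE MAXIMUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every estimator of the distribution function of the maximum of an i.i.d. sample, we construct one smooth distribution on which the sup-norm risk is at least the limiting minimax risk, up to a small vanishing remainder, at all sample sizes and all accuracy levels. Estimates are required to be distribution functions. The limiting risk is identified through a Poisson process, and is found in closed form for accuracy levels above 0.366.

2020 *Mathematics Subject Classification.* Primary 62G32; Secondary 62C20.

*Key words and phrases.* Sample maximum, lower bounds, exact constants, Ramsey's theorem.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent random variables with an unknown distribution function (d.f.) $F$. The maximum of the first $n$ of them has d.f. $F^n$, and we ask how well $F^n$ can be recovered from these $n$ observations.

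As in [12], an *estimator* is a sequence of d.f.s $\hat F_n(\cdot)=\hat F_n(\cdot,X_1,\dots,X_n)$ depending measurably on the sample. Its loss is
$$\Delta_n=\|\hat F_n-F^n\|=\sup_x|\hat F_n(x)-F^n(x)|.$$
We take d.f.s to be right-continuous; the other convention gives the same loss.

Beirlant & Devroye [3] showed that no estimator is consistent for all $F$. In the form quoted in [12], their result provides for each estimator a d.f. $F$ with
$$\limsup_{n\to\infty}\mathbb E_F\Delta_n\ge 1/(2e^3).\tag{1}$$
Novak [11] proved that
$$\sup_F\mathbb P_F(\Delta_n\ge1/4)\ge1/4\qquad(n\ge1),\tag{2}$$
where the unfavourable distribution may change with $n$. The main theorem of Novak [12] gives for each estimator a fixed $F$ such that
$$\limsup_{n\to\infty}\mathbb P_F(\Delta_n\ge1/9)\ge1/3.\tag{3}$$

Exact minimax results are known in related problems with a fixed sample size. Aggarwal [1] introduced the step estimators that are invariant under increasing transformations. Yu & Chow [14] showed that any estimator is close to an invariant one under a suitable distribution, which depends on $n$. The best invariant estimator of $F$ under sup-norm loss was studied by Friedman et al. [6] and proved minimax by Yu & Phadia [15]. Jafari Jozani et al. [8] treat functions of $F$, including powers, under integrated losses.

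We find the best possible constant in (3), with any level $\varepsilon$ in place of $1/9$, and replace the subsequence of sample sizes by all of them. In particular, for each estimator there is one mixture of exponential laws $F$ such that
$$\mathbb P_F(\Delta_n>1/9)>0.99997,\quad \mathbb P_F(\Delta_n>1/4)>0.88,\quad \mathbb E_F\Delta_n>1/2\qquad(n\ge1)\tag{4}$$
and
$$\liminf_{n\to\infty}\mathbb P_F(\Delta_n>2/3)\ge1/3.\tag{5}$$
Neither constant in (5) can be increased, even if $\liminf$ is replaced by $\limsup$ and all d.f.s are allowed. We also solve the problem for distributions known to lie on $[0,1]$, where the constants are different.

## 2. Results

Let $E_1,E_2,\dots$ be independent standard exponential variables. Put $V_0=1$ and $V_j=\exp(-E_1-\dots-E_j)$. Then $V=\{V_j\}_{j\ge1}$ is a Poisson process on $(0,1)$ with intensity $1/v$.

Let $\mathcal A_2$ be the set of non-increasing sequences $a=(a_0,a_1,\dots)$ in $[0,1]$, and let $\mathcal A_1=\{a\in\mathcal A_2:a_0=1\}$. For $c\in\{1,2\}$ define
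$$L(a)=\sup_{j\ge0}\max\{|a_j-V_j|,\,|a_j-V_{j+1}|\},$$
$$p_c(\varepsilon)=\sup_{a\in\mathcal A_c}\mathbb P(L(a)\le\varepsilon),\qquad \kappa_c=\inf_{a\in\mathcal A_c}\mathbb EL(a).$$
Throughout, $\{\delta_n\}$ is any sequence such that
$$\delta_n>0,\qquad \delta_n\sqrt n/\ln n\to\infty.\tag{6}$$

**Theorem 1.** *For any estimator and any sequence obeying (6), there is a countable mixture of exponential laws $F$ such that, for all $n\ge1$ and all $\varepsilon>0$,*
$$\mathbb P_F(\Delta_n>\varepsilon)\ge1-p_1(\varepsilon)-\delta_n,\qquad \mathbb E_F\Delta_n\ge\kappa_1-\delta_n.\tag{7}$$
*Moreover, $\limsup_{n\to\infty}\Delta_n=1$ with $\mathbb P_F$-probability one.*

The constants in (7) cannot be improved.

**Theorem 2.** *For each $\varepsilon>0$ there is an estimator with*
$$\lim_{n\to\infty}\sup_F\mathbb P_F(\Delta_n\ge\varepsilon)=1-p_1(\varepsilon).$$
*There is also an estimator with $\lim_n\sup_F\mathbb E_F\Delta_n=\kappa_1$. The suprema are over all d.f.s.*

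Thus a fixed distribution is asymptotically as unfavourable as one chosen anew for each $n$:
$$\inf_{\{\hat F_n\}}\sup_F\liminf_{n\to\infty}\mathbb P_F(\Delta_n\ge\varepsilon)=\inf_{\{\hat F_n\}}\limsup_{n\to\infty}\sup_F\mathbb P_F(\Delta_n\ge\varepsilon)=1-p_1(\varepsilon).$$

We now evaluate $p_c$. Put $\varepsilon_0=e/(2e+2)=0.3655\ldots$. For $t\ge1$ let $\xi(t)\ge1$ be the root of $e^{\xi-1}/\xi=t$.

**Theorem 3.** *Let $c\in\{1,2\}$ and $\sigma=1/(2\varepsilon)$.*

(i) *If $1/2\le\varepsilon\le1$, then $p_1(\varepsilon)=\varepsilon$. If $\varepsilon_0\le\varepsilon\le1/2$, then*
$$p_1(\varepsilon)=3\varepsilon-1-2\varepsilon\ln(2\varepsilon)+(1-2\varepsilon)\ln(1-\varepsilon),\qquad p_2(\varepsilon)=4\varepsilon-1.$$

(ii) *If $0<\varepsilon\le1/(c+2)$, then*
$$p_c(\varepsilon)\le\varepsilon\exp\Big(-\int_1^{\sigma-c/2}\xi(t)\,dt\Big).\tag{8}$$
*In particular, $p_1(1/4)<0.111$, $p_1(1/9)<2.5\cdot10^{-5}$ and $p_2(1/9)<1.5\cdot10^{-4}$.*

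(iii) *As $\varepsilon\to0$,*
$$\ln p_c(\varepsilon)=-\sigma\,(\ln\sigma+\ln\ln\sigma+o(1)).$$

Since $L(a)\ge1-V_1$ on $\mathcal A_1$, we have $p_1(\varepsilon)\le\varepsilon$, and by (8) the inequality is strict for $\varepsilon<1/3$. Hence $\kappa_1\ge\int_0^1(1-p_1(\varepsilon))\,d\varepsilon>1/2$. The sequence $(1,\frac12,\frac12,\dots)$ gives $\kappa_1\le5/8$. Bounds (4) and (5) follow on taking $\delta_n=\delta n^{-1/3}$ with $\delta$ small. We have no closed form for $\kappa_c$, or for $p_c$ below $\varepsilon_0$.

If an upper bound for the observations is known, an estimator can place mass at that bound. The constraint $a_0=1$ then disappears.

**Theorem 4.** *For any estimator and any sequence obeying (6), there is an absolutely continuous distribution $F$ on $[0,1]$ such that (7) holds for all $n\ge1$ and $\varepsilon>0$ with $p_2,\kappa_2$ in place of $p_1,\kappa_1$, and $\limsup_n\Delta_n\ge1/2$ almost surely. Theorem 2 holds with $p_2,\kappa_2$ if the suprema are restricted to distributions on $[0,1]$.*

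The almost sure constant $1/2$ is also exact, as the estimator equal to $1/2$ on $[0,1)$, to $0$ on the left and to $1$ on the right shows.

The d.f. in Theorem 1 has a completely monotone density on $(0,\infty)$. In particular, the condition $\mathbb P(X>x)/\mathbb P(X\ge x)\to1$ guarantees no accuracy at all, as conjectured in [12]. We do not claim that this d.f. belongs to a max-domain of attraction.

## 3. Proofs

We reduce an arbitrary estimator to an invariant one, in the spirit of [14, 15]. The tool is Ramsey's theorem [13]: if the $k$-element subsets of an infinite set are coloured with finitely many colours, then all $k$-element subsets of some infinite subset have the same colour. Its use to make a procedure depend only on ranks appears in Moran et al. [10]; see [2, 5, 7] for learning and sequential problems. Diagonal applications of it are familiar from Brunel & Sucheston [4].

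When one distribution has to serve for all $n$, the estimator can be made invariant only on a shrinking upper tail. We show that what it learns from the rest of the sample is negligible.

Put $\omega_1=\infty$ and $\omega_2=1$. We say that d.f.s $G_1,G_2,\dots$ *drift to* $\omega$ if $G_i(\omega-)=1$ for all $i$, and $G_i(x)\to0$ as $i\to\infty$ for each $x<\omega$.

Let $\Pi\subset(0,1)$ have a finite number $S_\Pi(v)$ of points greater than $v$, for each $v>0$. For $a\in\mathcal A_2$ and $0\le\theta<1$ set
$$L_\theta(a,\Pi)=\sup_{\theta<v<1}|a_{S_\Pi(v)}-v|.$$
This depends on $\Pi$ only through $\Pi\cap(\theta,1)$, and $L_0(a,V)=L(a)$. If $0<v\le\theta$, then $0\le a_{S_\Pi(v)}\le a_{S_\Pi(\theta)}\le\theta+L_\theta(a,\Pi)$. Therefore
$$L_\theta(a,V)\ge L(a)-\theta.\tag{9}$$

We write $d_{TV}$ for the total variation distance, the supremum of the differences of probabilities of events. We also use Rényi's representation: if $y_1>\dots>y_n$ are $n$ ordered independent uniform variables on $(0,1)$, then
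$$(-\ln y_j^n)_{j\le n}\ \overset d=\ \Big(\sum_{i\le j}\frac{n}{n-i+1}E_i\Big)_{j\le n}.\tag{10}$$

**Lemma 5.** *Let $c\in\{1,2\}$, let $\{G_i\}$ drift to $\omega_c$, and let $\alpha_n\in(0,1]$ satisfy $\alpha_n\sqrt n/\ln n\to\infty$. For any estimator there is a mixture $F$ of the $G_i$ such that*
$$\mathbb E_F\psi(\Delta_n)\ge\inf_{a\in\mathcal A_c}\mathbb E\psi(L(a)-\alpha_n)-\alpha_n\tag{11}$$
*for all $n\ge1$ and all non-decreasing $\psi:\mathbb R\to[0,1]$. Moreover, $\limsup_n\Delta_n\ge1/c$ with $\mathbb P_F$-probability one.*

**Proof of Lemma 5.** *Step 1: the weights.* Put $\rho_n=\sup_{m\ge n}36(\ln m)^2/(m\alpha_m^2)$. Let $u_n$ be the smallest of the numbers $1,\frac12,\frac14,\dots$ that is at least $\min\{\rho_n,1\}$. Then $u_1=u_2=u_3=1$ and $u_n\downarrow0$. Whenever $u_n<1$,
$$\frac{3\ln n}{\sqrt{nu_n}}\le\frac{\alpha_n}2,\qquad\text{and hence}\qquad(1-u_n)^n\le\frac1n\le\frac{\alpha_n}2.\tag{12}$$
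Choose $0<\eta_n\le\alpha_n/(8n^4)$ with $1/\eta_n$ an integer.

Each interval $(1-2^{-m},1-2^{-m-1}]$, $m\ge0$, lies above $1-u_n$ for only finitely many $n$. Cutting these intervals successively into sufficiently small equal parts, we get points $0=W_0<W_1<\dots\uparrow1$ and integers $0=N_1\le N_2\le\dots\to\infty$ such that the weights $w_k=W_k-W_{k-1}$ are non-increasing and
$$W_{N_n}=1-u_n,\qquad w_k\le\eta_n\quad(k>N_n).\tag{13}$$

After passing to a subsequence of $\{G_i\}$, we can find points $t_1<t_2<\dots\uparrow\omega_c$ with
$$G_l(t_k)\ge1-w_k\quad(l\le k),\qquad G_l(t_k)\le w_k\quad(l>k).$$
Indeed, given $G_1,\dots,G_k$, choose $t_k$ close enough to $\omega_c$, and then choose $G_{k+1}$ with $G_{k+1}(t_k)\le w_k$. For $l>k$ we get $G_l(t_k)\le G_l(t_{l-1})\le w_{l-1}\le w_k$.

Our distribution will be $F=\sum_kw_kG_{i_k}$ for some $i_1<i_2<\cdots$. For any such indices,
$$|F(t_{i_k})-W_k|\le w_{i_k}\le w_k.\tag{14}$$

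*Step 2: the indices.* Round the estimator upwards: $H_n=\eta_n\lceil\hat F_n/\eta_n\rceil$. The function $H_n$ is non-decreasing, takes values in $\{0,\eta_n,2\eta_n,\dots,1\}$, and is within $\eta_n$ of $\hat F_n$. For every sample, $H_n(x)=1$ for all large $x$.

An *$n$-pattern* $\pi$ assigns to each position $s\in\{1,\dots,n\}$ either a *label* from $\{1,\dots,N_n\}$ or a *rank*. The ranks used are $1,\dots,r$, once each, where $0\le r=r(\pi)\le n$. There are finitely many $n$-patterns.

Suppose that $i_1,\dots,i_{N_n}$ have been chosen. Take an $n$-pattern $\pi$ and a set $\tau$ of $3r+2$ positive integers, written as
$$h_0>l_0>m_1>h_1>l_1>\dots>m_r>h_r>l_r.$$
Consider $n$ independent observations, where the one in position $s$ has d.f. $G_{i_k}$ if $s$ has label $k$, and $G_{m_j}$ if $s$ has rank $j$. Let $\nu_{\pi,\tau}$ be the law of the vector
$$\big(H_n(t_{h_j}),H_n(t_{l_j})\big)_{0\le j\le r}\tag{15}$$
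computed from these observations.

For each $\pi$ these laws lie in a finite-dimensional simplex. Partition it into finitely many sets of $d_{TV}$-diameter at most $\eta_n$, and colour $\tau$ by the set containing $\nu_{\pi,\tau}$. Applying Ramsey's theorem once for each pattern, we find in any infinite set of positive integers an infinite subset $M_n$ such that
$$d_{TV}(\nu_{\pi,\tau},\nu_{\pi,\tau'})\le\eta_n\tag{16}$$
for all $n$-patterns $\pi$ and all $\tau,\tau'\subset M_n$ of size $3r(\pi)+2$.

Start with $M_0=\mathbb N$ and $i_0=0$. At stage $n$, choose $M_n$ inside $\{i\in M_{n-1}:i>i_{N_n}\}$, and let $i_k$, $N_n<k\le N_{n+1}$, be its first $N_{n+1}-N_n$ elements. This defines $F$. Since the sets $M_n$ decrease,
$$i_k\in M_n\qquad(k>N_n).\tag{17}$$

*Step 3: between ranked observations the estimator is flat.* Call a value of (15) *flat* if it equals $(a_j,a_j)_{0\le j\le r}$ with $a=(a_0,\dots,a_r,0,0,\dots)\in\mathcal A_c$. We claim that
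$$\inf_{\tau\subset M_n}\nu_{\pi,\tau}(\text{not flat})=0.\tag{18}$$

Fix an integer $D\ge1$. Choose $m_1>\dots>m_r$ in $M_n$ with at least $2D$ elements of $M_n$ between consecutive ones and below $m_r$. This fixes the law of the observations. Complete these numbers to sets $\tau_1,\dots,\tau_D\subset M_n$ so that the $D(r+1)$ intervals $[t_{l_j},t_{h_j}]$ are pairwise disjoint. For every sample, $H_n$ is non-constant on at most $1/\eta_n$ of these intervals.

If $c=1$, then $t_i\to\infty$, so we can also take each $l_0$ large enough that $H_n(t_{l_0})=1$ with probability at least $1-1/D$. For either value of $c$, the average of $\nu_{\pi,\tau}(\text{not flat})$ over $\tau_1,\dots,\tau_D$ is at most $(1/\eta_n+1)/D$. This proves (18).

By compactness of the simplex, some limit of the laws $\nu_{\pi,\tau}$, $\tau\subset M_n$, is carried by flat vectors. Denote it by $\mu_\pi$, and regard it also as a law on $\mathcal A_c$. By (16),
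$$d_{TV}(\nu_{\pi,\tau},\mu_\pi)\le\eta_n\qquad(\tau\subset M_n).\tag{19}$$

*Step 4: sampling from $F$.* Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$. Put $K_s=k$ if $W_{k-1}<U_s\le W_k$. Given the $U_s$, let the $X_s$ be independent with d.f.s $G_{i_{K_s}}$. Unconditionally they are independent with d.f. $F$.

Fix $n$, and drop this index from $u_n,\eta_n,N_n,\alpha_n$. Let $y_1>\dots>y_r$ be those of $U_1,\dots,U_n$ that exceed $1-u$. Put
$$y_0=1,\qquad y_{r+1}=1-u,\qquad\Pi=\{y_1^n,\dots,y_r^n\}.$$
Define a random pattern $\pi$ by giving position $s$ the label $K_s$ if $U_s\le1-u$, and the rank $j$ if $U_s=y_j$, $1\le j\le r$. The number $r$ is binomial with parameters $(n,u)$. Given $\pi$, the points $y_1,\dots,y_r$ are distributed as $r$ ordered independent uniform variables on $(1-u,1)$.

Let $k_j$ be the value of $K_s$ at the position of rank $j$, and put $k_{r+1}=N$. Let $C$ be the event that $k_j-k_{j+1}\ge3$ for $1\le j\le r$. If $C$ fails, then either two of the $K_s$ exceed $N$ and differ by at most 2, or some $K_s$ belongs to $\{N+1,N+2\}$. By (13),
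$$\mathbb P(C^c)\le5\eta\binom n2+2n\eta\le3n^2\eta.$$

On $C$, let $k_0\ge k_1+3$ be the least integer with $W_{k_0-1}\ge1-\eta$, and define $\tau$ by
$$m_j=i_{k_j},\qquad h_j=i_{k_j-1},\qquad l_j=i_{k_{j+1}+1}.$$
By (17), $\tau\subset M_n$. The conditional law of the vector (15), given $U_1,\dots,U_n$, is $\nu_{\pi,\tau}$. By (13) and (14),
$$|F(t_{h_j})-y_j|\le3\eta,\qquad|F(t_{l_j})-y_{j+1}|\le3\eta\qquad(0\le j\le r).$$
So if the vector is flat, with sequence $a$, then
$$\max_{0\le j\le r}\max\{|a_j-y_j^n|,\,|a_j-y_{j+1}^n|\}\le\Delta_n+\eta+3n\eta\le\Delta_n+4n\eta.\tag{20}$$

Put $\theta=0$ if $u=1$, and $\theta=1/n$ if $u<1$. Then $\theta\ge y_{r+1}^n$ by (12), so the left side of (20) is at least $L_\theta(a,\Pi)$. Also $4n\eta\le4n^2\eta\le\alpha/2$. On $C$, therefore, $\psi(\Delta_n)$ is bounded below by the function of the vector (15) that equals $\psi(L_\theta(a,\Pi)-\alpha/2)$ at flat vectors and $0$ elsewhere. Applying (19) conditionally on $U_1,\dots,U_n$, and using $\eta+\mathbb P(C^c)\le\alpha/2$, we obtain
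$$\mathbb E_F\psi(\Delta_n)\ge\mathbb E\int\psi\big(L_\theta(a,\Pi)-\alpha/2\big)\,\mu_\pi(da)-\alpha/2.\tag{21}$$

*Step 5: comparison with the Poisson process.* Suppose first that $u=1$. Then $r=n$, and $\Pi$ is independent of $\pi$. Let $0=J_0<J_1<\dots<J_n$ be independent of $V$, with independent increments, where $J_i-J_{i-1}$ is geometric on $\{1,2,\dots\}$ with mean $n/(n-i+1)$. A geometric sum of independent standard exponential variables is exponential with the same mean. Hence (10) shows that $\Pi$ has the law of $\Pi'=\{V_{J_1},\dots,V_{J_n}\}$.

For $a\in\mathcal A_c$ set $a'_m=a_{\#\{1\le i\le n:\,J_i\le m\}}$. Then $a'\in\mathcal A_c$ is independent of $V$, and $L_0(a,\Pi')=L(a')$. Conditioning on the $J_i$, we see that (21) implies (11).

Now let $u<1$. Put $T=\ln n$ and $\lambda=r/(nu)$. Given $\pi$, the set $\Pi$ consists of $r$ independent points, each falling in $(\theta,1)$ with probability
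$$q=(1-\theta^{1/n})/u\le T/(nu).$$
Its intensity on $(\theta,1)$ is $\lambda v^{1/n-1}$.

By Le Cam's inequality [9], the binomial law with parameters $(r,q)$ is within $rq^2$ in $d_{TV}$ of the Poisson law with mean $rq$. The same bound holds between $\Pi\cap(\theta,1)$ and the Poisson process with the same intensity, since their conditional laws given the number of points agree. Also, two Poisson processes with intensities $f$ and $g$ are within $\int|f-g|$ of each other, as coupling them through $\min\{f,g\}$ shows. Given $\pi$, the distance between the laws of $\Pi\cap(\theta,1)$ and $V\cap(\theta,1)$ is therefore at most
$$rq^2+\int_\theta^1|\lambda v^{1/n}-1|\,\frac{dv}v\le\frac{\lambda T^2}{nu}+T|\lambda-1|+\frac{T^2}n.$$

We have $\mathbb E\lambda=1$ and $\mathbb E|\lambda-1|\le(nu)^{-1/2}$. By (12), the mean of the last bound is at most $3T/\sqrt{nu}\le\alpha/2$. Thus (21) gives
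$$\mathbb E_F\psi(\Delta_n)\ge\inf_{a\in\mathcal A_c}\mathbb E\psi\big(L_\theta(a,V)-\alpha/2\big)-\alpha.$$
Since $\theta\le\alpha/2$, inequality (9) yields (11).

*Step 6: the almost sure bound.* With probability at least $1-4n^2\eta_n$, the event $C$ occurs and the vector (15) is flat. In that case the term $j=0$ of (20) gives
$$\Delta_n\ge(1-y_1^n)/c-4n\eta_n.$$
Here $y_1^n\le\max\{Z_n,1/n\}$, where $Z_n=\max_{s\le n}U_s^n$. As $\sum n^2\eta_n<\infty$, the Borel–Cantelli lemma shows that almost surely this bound holds for all large $n$.

Each $Z_n$ is uniform on $(0,1)$. So for $0<z<1$ the event $\{Z_n<z\text{ infinitely often}\}$ has probability at least $z$, and hence probability one by the Hewitt–Savage law. Thus $\liminf Z_n=0$ and $\limsup\Delta_n\ge1/c$ almost surely. □

For $0<\varepsilon\le1/c$, call a sequence $b=(b_0,b_1,\dots)$ *admissible* if it is non-negative and non-increasing, with $b_0=1-c\varepsilon$. Put
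$$B_\varepsilon(b)=\{b_{j-1}\le V_j\le b_j+2\varepsilon\ \text{ for all }j\ge1\}.$$

**Lemma 6.** *For $0<\varepsilon\le1/c$,*
$$p_c(\varepsilon)=\sup\{\mathbb P(B_\varepsilon(b)):b\text{ admissible}\},\tag{22}$$
*and one may require $b_j\le(1-2\varepsilon)^+$ for $j\ge1$. Moreover,*
$$0\le p_c(\varepsilon')-p_c(\varepsilon)\le6(\varepsilon'-\varepsilon)\qquad(0<\varepsilon<\varepsilon').\tag{23}$$

**Proof of Lemma 6.** Replacing $b_j$ by $\min\{b_j,(1-2\varepsilon)^+\}$ for $j\ge1$ can only enlarge $B_\varepsilon(b)$, because $V_j\le1$.

If $b$ is admissible, then $a_j=b_j+\varepsilon$ defines an element of $\mathcal A_c$ with $L(a)\le\varepsilon$ on $B_\varepsilon(b)$. Conversely, let $a\in\mathcal A_c$. The inequality $L(a)\le\varepsilon$ implies $V_1\ge1-c\varepsilon$. It therefore implies $B_\varepsilon(b)$ for the admissible sequence with $b_j=\min\{(a_j-\varepsilon)^+,(1-2\varepsilon)^+\}$, $j\ge1$. This proves (22).

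The constant sequence $a_j=1/c$ shows that $p_c=1$ on $[1/c,\infty)$. So in (23) we may assume $\varepsilon'\le1/c$. Let $\lambda=\varepsilon/\varepsilon'$ and let $b$ be admissible for $\varepsilon'$. Given $V_1\le\lambda$, the sequence $(V_j/\lambda)_{j\ge1}$ has the unconditional law of $(V_j)_{j\ge1}$. Hence
$$B'=\{V_1\le\lambda,\ \ \lambda b_{j-1}\le V_j\le\lambda b_j+2\varepsilon\text{ for all }j\ge1\}$$
has probability $\lambda\mathbb P(B_{\varepsilon'}(b))$.

The sequence $\tilde b=(1-c\varepsilon,\lambda b_1,\lambda b_2,\dots)$ is admissible for $\varepsilon$. On $B'\setminus B_\varepsilon(\tilde b)$ we have $\lambda-c\varepsilon\le V_1<1-c\varepsilon$ and $\lambda b_1\le V_2\le\lambda b_1+2\varepsilon$. Given $V_1$, the variable $V_2$ is uniform on $(0,V_1)$. So this event has probability at most
$$(1-\lambda)\min\{1,\,2\varepsilon'/(1-c\varepsilon')\}\le4\varepsilon'(1-\lambda).$$
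Finally, $\mathbb P(B_{\varepsilon'}(b))\le\mathbb P(V_1\ge1-c\varepsilon')\le2\varepsilon'$. Therefore
$$p_c(\varepsilon)\ge\mathbb P(B_{\varepsilon'}(b))-6\varepsilon'(1-\lambda),$$
which gives (23). □

**Proof of Theorem 1.** The exponential d.f.s $G_i(x)=1-e^{-x/i}$, $x\ge0$, drift to $\infty$. Apply Lemma 5 with $c=1$ and $\alpha_n=\min\{\delta_n,1\}/7$. For $\psi(x)=\mathbb I\{x>\varepsilon\}$, inequalities (11) and (23) give
$$\mathbb P_F(\Delta_n>\varepsilon)\ge1-p_1(\varepsilon+\alpha_n)-\alpha_n\ge1-p_1(\varepsilon)-7\alpha_n.$$
For $\psi(x)=\min\{x^+,1\}$ we get $\mathbb E_F\Delta_n\ge\kappa_1-2\alpha_n$. The last assertion follows from Lemma 5, since $\Delta_n\le1$. □

**Proof of Theorem 2.** Let $a\in\mathcal A_1$ have $a_j=0$ for $j\ge m$. For $n\ge m$ define the d.f.
$$\hat F_n(x)=a_{R_n(x)},\qquad R_n(x)=\#\{s\le n:X_s>x\}.\tag{24}$$
For any $F$, write $X_s=F^{-1}(U_s)$ with $U_s$ independent and uniform. Then $X_s>x$ if and only if $U_s>F(x)$. Hence $R_n(x)=S_{\Pi_n}(F^n(x))$, where $\Pi_n=\{U_1^n,\dots,U_n^n\}$, and so
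$$\Delta_n\le L_0(a,\Pi_n).$$
The right side does not involve $F$. It is a fixed continuous function of the $m$ largest points of $\Pi_n$, and by (10) it converges in law to $L(a)$. Consequently,
$$\limsup_n\sup_F\mathbb P_F(\Delta_n\ge\varepsilon)\le\mathbb P(L(a)\ge\varepsilon),\qquad\limsup_n\sup_F\mathbb E_F\Delta_n\le\mathbb EL(a).\tag{25}$$

For an arbitrary $a\in\mathcal A_1$, replacing all $a_j$, $j\ge m$, by zero gives a sequence $a^{(m)}$ with $L(a^{(m)})\le\max\{L(a),V_m\}$. Since $V_m\to0$, the first bound in (25) can be made smaller than $1-p_1(\varepsilon')+\gamma$ for any $\varepsilon'<\varepsilon$ and $\gamma>0$. By (23), it can thus be made smaller than $1-p_1(\varepsilon)+1/k$ for any $k$. Likewise the second bound can be made smaller than $\kappa_1+1/k$.

In each case, use the $k$-th of these estimators for $n_k\le n<n_{k+1}$, where $n_k$ grows fast enough. The upper limit of the maximal risk is then at most $1-p_1(\varepsilon)$, respectively $\kappa_1$. Theorem 1 with $\delta_n=n^{-1/3}$ gives the matching lower limits. □

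**Proof of Theorem 3.** Multiply all quantities in (22) by $\sigma$. The variables $Y_j=\sigma V_j$ form a Markov chain with $Y_0=\sigma$, in which $Y_{j+1}$ is uniform on $(0,Y_j)$. We have to maximise
$$P(b)=\mathbb P(b_{j-1}\le Y_j\le b_j+1\text{ for all }j\ge1)$$
over non-negative non-increasing sequences with $b_0=\beta:=\sigma-c/2$. We may assume that $b_j\le b_{j+1}+1$ for all $j$ and that $b_j\to0$, since otherwise $P(b)=0$. Put
$$g_j(y)=\mathbb P(b_{i-1}\le Y_i\le b_i+1\text{ for all }i>j\mid Y_j=y),\qquad Q_j=\int_{b_j}^{b_{j+1}+1}g_{j+1}(y)\,dy.$$
The Markov property gives
$$g_j(y)\le Q_j/y,\qquad P(b)\le Q_0/\sigma.\tag{26}$$

Write $x=b_j$ and $z=b_{j+1}\le x$. Since $g_{j+1}(y)\le1-z/y$ for $y\ge z$, we have, when $x>0$,
$$Q_j\le1-x+z\Big(1-\ln\frac{1+z}x\Big).$$
The bracket is non-positive if $x\le1/e$. It is always at most $x/(1+z)$, which gives $Q_j\le1-x/(1+z)\le1/(1+x)$. Thus
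$$Q_j\le\frac1{1+b_j},\qquad\text{and}\qquad Q_j\le1-b_j\ \text{ if }b_j\le1/e.\tag{27}$$
Both bounds are trivial if $b_j=0$.

(i) For $c=1$ and $1/2\le\varepsilon\le1$, Lemma 6 allows us to take $b_j=0$ for $j\ge1$. So $p_1(\varepsilon)=\mathbb P(V_1\ge1-\varepsilon)=\varepsilon$.

Let $\varepsilon_0\le\varepsilon\le1/2$, that is, $0\le\sigma-1\le1/e$. For $c=2$, (26) and (27) give $P(b)\le(2-\sigma)/\sigma=4\varepsilon-1$, with equality when $b_1=0$.

For $c=1$ we may assume $b_1\le\sigma-1$, by Lemma 6. For $y\ge b_1$, we have $g_1(y)\le1-b_1/y$, and also $g_1(y)\le(1-b_1)/y$ by (26) and (27). Hence
$$P(b)\le\varphi(b_1),\qquad\varphi(x)=\frac1\sigma\int_\beta^{1+x}\frac{\min\{y,1\}-x}y\,dy,$$
with equality when $b_2=0$. The derivative
$$\sigma\varphi'(x)=\frac{1-x}{1+x}-\ln\frac{1+x}\beta$$
decreases in $x$. At $x=\sigma-1$ it equals $4\varepsilon-1+\ln(1-\varepsilon)$. This expression increases on $[0,1/2]$, and at $\varepsilon=0.365$ it is $0.46+\ln0.635>0$. Therefore
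$$p_1(\varepsilon)=\varphi(\sigma-1)=\int_{1-\varepsilon}^1\frac{\min\{v,2\varepsilon\}-(1-2\varepsilon)}v\,dv,$$
which is the stated formula.

(ii) Extend $\xi$ by $\xi=1$ on $[0,1]$, and put $\Phi(x)=\frac12\exp(-\int_1^x\xi(t)\,dt)$ for $x\ge0$. We show that $Q_j\le\Phi(b_j)$ for all $j$.

If $b_j\le1$, this follows from (27), because $1/(1+x)\le e^{1-x}/2$ on $[0,1]$. This covers all large $j$, and we proceed by backward induction. Let $x=b_j>1$ and $s=1+b_{j+1}-x\in[0,1]$. By (26) and the monotonicity of $\xi$,
$$Q_j\le\Phi(b_{j+1})\ln\Big(1+\frac sx\Big)\le\Phi(x)\,\frac sx\,e^{(1-s)\xi(x)}\le\Phi(x)\,\frac{e^{\xi(x)-1}}{x\,\xi(x)}=\Phi(x),$$
where we used $se^{-s\xi}\le1/(e\xi)$. Thus $P(b)\le\Phi(\beta)/\sigma$, which is (8).

On $[1,\infty)$ the function $\xi$ is concave, being the inverse of an increasing convex function. Also $\xi(1)=1$, $\xi(1.36)\ge2$, $\xi(2.47)\ge3$ and $\xi(3.5)\ge3.5$. The trapezoidal rule and monotonicity give
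$$\int_1^{1.5}\xi\ge0.82,\qquad\int_1^{3.5}\xi\ge6.66,\qquad\int_1^4\xi\ge8.41.$$
Substituting these in (8) gives the three numerical bounds.

(iii) For $t\ge1$ we have $\xi(t)=1+\ln t+\ln\xi(t)\ge1+\ln t+\ln(1+\ln t)$. Integrating and using (8), we get
$$\ln p_c(\varepsilon)\le-\beta(\ln\beta+\ln\ln\beta+o(1)).$$

For the opposite bound, put
$$\Lambda=\ln\beta,\quad m=\lceil\beta/(1-1/\Lambda)\rceil,\quad d=\beta/m,\quad s=1-d,\quad b_j=(m-j)^+d.$$
Then $s\sim1/\Lambda$. For small $\varepsilon$ we have $s<1/2$, so the intervals $[b_{j-1},b_j+1]=[b_{j-1},b_{j-1}+s]$, $1\le j\le m$, are disjoint and lie in $(0,\sigma)$. If $Y_1,\dots,Y_m$ fall in these intervals, then $Y_m\le1$ and all further constraints hold. The density of $(Y_1,\dots,Y_m)$ there is $1/(\sigma y_1\cdots y_{m-1})$, and $y_j\le m-j+1$. Hence
$$p_c(\varepsilon)\ge s^m/(\sigma\,m!).$$
Since $m=\beta(1+1/\Lambda+O(\Lambda^{-2}))$, Stirling's formula gives
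$$\ln p_c(\varepsilon)\ge-m(\Lambda+\ln\Lambda-1+o(1))=-\beta(\Lambda+\ln\Lambda+o(1)).$$
As $\beta=\sigma+O(1)$, assertion (iii) follows. □

**Proof of Theorem 4.** The d.f.s $G_i(x)=x^i$, $0\le x\le1$, drift to $1$, and their mixtures are absolutely continuous. The lower bounds follow from Lemmas 5 and 6 with $c=2$, exactly as in the proof of Theorem 1.

For the upper bounds, take $a\in\mathcal A_2$ with $a_j=0$ for $j\ge m$. Define $\hat F_n$ by (24) for $x<1$, and put $\hat F_n(x)=1$ for $x\ge1$. For $n\ge m$ this is a d.f. If $F(1)=1$, it makes no error on $[1,\infty)$, so again $\Delta_n\le L_0(a,\Pi_n)$. The rest of the proof of Theorem 2 applies with $\mathcal A_2,p_2,\kappa_2$ in place of $\mathcal A_1,p_1,\kappa_1$. □
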